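\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\C}{{\mathbb C}}
\newcommand{\CH}[1]{{\mathbb C}_{\rm H}^{#1}}
\newcommand{\Nul}{{\mathscr N}}
\newcommand{\He}{\mathop{\rm He}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\ii}{{\rm i}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\eop}{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE Maximal inertias of linear Hermitian matrix-valued functions:\\[1mm]
analytical solutions and a complete classification}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
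\end{center}

\noindent{\bf Abstract.} {\small
We consider Hermitian matrix-valued functions made up of a constant and terms $\pm BXB^*$ and $BXC^*+CX^*B^*$ in any number of variable matrices. Each Hermitian variable may be subject to a linear matrix inequality $DXD^*\succcurlyeq Q$. For every type of such function we either give an explicit formula, computable in polynomial time, for the maximal numbers of positive and negative eigenvalues, or prove that computing them is NP-hard. The solvable types reduce to two new formulas, which need no assumptions on the coefficients. The first, for $A+BXB^*-CXC^*$, extends the Kalman--Yakubovich--Popov lemma from definiteness to arbitrary inertia. The second, for two independent terms $B_jX_jC_j^*+C_jX_j^*B_j^*$, settles the maximal-inertia part of a problem left open by Tian. Both follow from one duality theorem. For all other types, it is NP-hard even to decide whether all eigenvalues but one can be made positive.

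\medskip
\noindent{\em Key Words}: Matrix-valued function; inertia; LMI; L\"owner partial ordering; KYP lemma; projection lemma; duality; NP-hardness

\medskip
\noindent{\em Mathematics Subject Classifications}: 15A39; 15A42; 15A83; 15B57; 68Q17; 90C22; 93D10}

\section{Introduction}

The notation below is used in all sections.
\begin{enumerate}
\item[] $\C^{m\times n}$ and $\CH m$ are the sets of complex $m\times n$ matrices and of Hermitian matrices of order $m$, and $\succcurlyeq$, $\succ$ refer to the L\"owner partial ordering;
\item[] $r(A)$, $\Nul(A)$, $A^\dag$ and $\|A\|_F$ are the rank, null space, Moore--Penrose inverse and Frobenius norm of $A$;
\item[] $E_A=I-AA^\dag$, $F_A=I-A^\dag A$, $\He(A)=A+A^*$, and $A\oplus B$ is a block diagonal matrix;
\item[] $i_+(A)$ and $i_-(A)$ count the positive and the negative eigenvalues of $A\in\CH m$;
\item[] $\nu(A\,|\,{\cal V})$ is the largest dimension of a subspace of ${\cal V}\subseteq\C^m$ on which $x^*Ax\leqslant0$, and $\nu(A)=\nu(A\,|\,\C^m)=m-i_+(A)$;
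\item[] $M(A;G)=\mat{A&G\\G^*&0}$, and $M(A;G_1,\ldots,G_j)=M(A;[\,G_1,\ldots,G_j\,])$.
\end{enumerate}

Tian \cite{T1} expressed the extremal ranks and inertias of $A_1-B_1XB_1^*$, subject to the linear matrix inequality (LMI) $B_2XB_2^*\succcurlyeq A_2$, through the ranks and inertias of a few block matrices. His paper belongs to a long series in which such formulas are found for one function after another. It points out that problems of this kind are NP-hard in general, so that the solvable cases are exceptions. Our aim is to find all the exceptions for the problem of maximizing the inertia.

A linear Hermitian matrix-valued function has the form
\begin{equation}
\phi(X_1,\ldots,X_l)=A+L_1(X_1)+\cdots+L_l(X_l),\qquad A\in\CH m,
\label{phi}
\end{equation}
where the variables are independent and each is of one of the following types:
\begin{align*}
R_p:&\quad L(X)=\sum_{a=1}^p\He(B_aXC_a^*), &&X\in\C^{n\times n'};\\
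H_{p,q}:&\quad L(X)=\sum_{a=1}^pB_aXB_a^*-\sum_{a=1}^qC_aXC_a^*, &&X\in\CH n;\\
H^c_{p,q}:&\quad L(X)\ \mbox{as for }H_{p,q}, &&X\in\CH n,\quad DXD^*\succcurlyeq Q.
\end{align*}
The LMI in the last line is assumed consistent. The reverse inequality is covered by changing the sign of $X$. Mixed terms in a Hermitian variable are covered by
\begin{equation}
\He(BXC^*)=\tfrac12(B+C)X(B+C)^*-\tfrac12(B-C)X(B-C)^*,\qquad X=X^*.
\label{polar}
\end{equation}
The {\em type} of $\phi$ is the unordered list of the types of its variables. It fixes the shape of the expression and leaves all sizes and all given matrices arbitrary. The two problems of \cite{T1} have types $(H^c_{0,1})$ and $(H^c_{1,0})$. We solve the following three problems.

\begin{problem}\label{P1}{\rm
Determine the types for which $\max i_\pm(\phi)$ can be computed in polynomial time, and give explicit formulas for these types.}
\end{problem}

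\begin{problem}\label{P2}{\rm
Find $\max i_\pm(A+BXB^*-CXC^*)$ over $X\in\CH n$. This function includes those of Lyapunov and Stein, and the one in the Kalman--Yakubovich--Popov (KYP) lemma.}
\end{problem}

\begin{problem}\label{P3}{\rm
Find $\max i_\pm[\,A+\He(B_1X_1C_1^*)+\He(B_2X_2C_2^*)\,]$ over rectangular $X_1$ and $X_2$, with no conditions on the given matrices.}
\end{problem}

Call a variable {\em definite} if it has type $H_{p,q}$ or $H^c_{p,q}$ with $pq=0$, and {\em indefinite} otherwise. Call a type {\em tame} if the list of its indefinite variables is one of
\begin{equation}
\emptyset,\qquad (R_1),\qquad (R_1,R_1),\qquad (H_{1,1}).
\label{tame}
\end{equation}
Any number of definite variables is allowed. Unless ${\rm P}={\rm NP}$, the answer to Problem \ref{P1} is exactly the tame types (Theorems \ref{T52} and \ref{T61}). The last two entries of (\ref{tame}) are Problems \ref{P3} and \ref{P2}.

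The closest earlier work known to us is the following.
\begin{enumerate}
\item[(i)] The extremal inertias are known for $A-BXB^*$ \cite{T2010}, for the same function under one LMI \cite{T1}, and for type $(R_1)$ \cite{LT}. The positive definite case of the last result is the projection lemma of control theory \cite{GA,IS}.

\item[(ii)] Tian \cite[Lemma 3.2]{T2} solved Problem \ref{P3} when the ranges of $B_2$, $C_1$ and $C_2$ lie in that of $B_1$, and left the general case open. He treated $A-BX-XB^*$ under the side condition $BXB^*=C$ in \cite{T3}.

\item[(iii)] The strict KYP lemma \cite{Ra,IH} decides whether the maximum in Problem \ref{P2} equals $m$. Factorizations of Hermitian matrix polynomials of varying signature were studied in \cite{RR}. One-parameter minimax formulas for pairs of Hermitian forms were given in \cite{Ka,LS}.

\item[(iv)] Inertias of completions of chordal partial matrices were studied in \cite{JR}. Problem \ref{P3} contains the first nonchordal pattern, the block four-cycle. Its positive definite case is close to Laurent's results on extreme rays of rank two \cite{La}, and to the criterion for joint measurability in \cite{WPF}, which also uses a pair of projectors.

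\item[(v)] Rank minimization under general linear constraints is NP-hard; see \cite{RFP}. That fact does not say which fixed types are hard. A classification of a related kind is the list of block structures for which the structured singular value equals its LMI bound \cite{PD}.
\end{enumerate}

We shall need three known results.

\begin{lemma}\label{L1}
Let $A\in\CH m$ and $G\in\C^{m\times n}$, and let $k\geqslant0$ be an integer.
\begin{enumerate}
\item[{\rm(a)}] $\nu(A\,|\,{\cal V})\leqslant\nu(A)$ for every subspace ${\cal V}$, and $\nu(A')\leqslant\nu(A)$ if $A'\succcurlyeq A$.
\item[{\rm(b)}] $\nu(A)\leqslant k$ if and only if $A+W^*W\succ0$ for some $W\in\C^{k\times m}$. In particular, this condition on $A$ is open.
\item[{\rm(c)}] $i_+[M(A;G)]=m-\nu(A\,|\,\Nul(G^*))$.
\item[{\rm(d)}] $\nu(A+\rho GG^*)=\nu(A\,|\,\Nul(G^*))$ for all large $\rho$.
\item[{\rm(e)}] The least value of $\nu$ on the Hermitian block matrices with prescribed diagonal blocks $S_j$ is $\max_j\nu(S_j)$.
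\end{enumerate}
\end{lemma}

\pf Parts (a) and (b) follow from the definition and the spectral theorem. Part (c) restates the formula $i_+[M(A;G)]=r(G)+i_+(E_GAE_G)$ of \cite{T2010}. For (d), choose $W$ with $\nu(A\,|\,\Nul(G^*))$ rows such that $A+W^*W$ is positive definite on $\Nul(G^*)$. By Finsler's lemma, $A+W^*W+\rho GG^*\succ0$ for large $\rho$; now use (a) and (b). For (e), choose $W_j$ with $\max_j\nu(S_j)$ rows and $S_j+W_j^*W_j\succ0$, and take $-W_j^*W_{j'}$ as the off-diagonal blocks. \eop

\begin{lemma}[{\cite[Theorem 2.2(a)]{T1}}]\label{L2}
If $DXD^*\succcurlyeq Q$ is consistent, its Hermitian solutions are the matrices $\widehat X+UU^*+F_DV+V^*F_D$, where $U$ and $V$ are arbitrary square matrices and
\begin{equation}
\widehat X=D^\dag Q(D^\dag)^*-D^\dag QE_D(E_DQE_D)^\dag E_DQ(D^\dag)^*.
\label{Xhat}
\end{equation}
\end{lemma}

\begin{lemma}[\cite{Ha}]\label{L3}
Every pair of orthogonal projectors on $\C^d$ is simultaneously unitarily similar to a direct sum of pairs of order one and pairs $(\Pi_0,\Pi_\theta)$ with $0<\theta<\pi/2$, where
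$$
\Pi_\theta=\mat{\cos^2\theta&\cos\theta\sin\theta\\ \cos\theta\sin\theta&\sin^2\theta}.
$$
\end{lemma}

Section 2 proves the duality theorem. Sections 3 and 4 use it to solve Problems \ref{P2} and \ref{P3}. Section 5 adds the definite variables and their LMIs, and Section 6 shows that every remaining type is NP-hard.

\section{A duality theorem for inertias of balanced matrix-valued functions}

Call $\phi$ {\em balanced} if each of its variables has type $R_p$ or $H_{p,p}$, where $p$ may depend on the variable. A {\em frequency} $\omega$ of order $d$ assigns a unitary matrix $U$ to each variable of type $H_{p,p}$, and an orthogonal projector $P$ to each variable of type $R_p$. These matrices have order $pd$ and are partitioned into $d\times d$ blocks. For each variable and each $Y\in\C^{m\times d}$, put
$$
{\bf B}=[\,B_1^*Y,\ldots,B_p^*Y\,],\qquad {\bf C}=[\,C_1^*Y,\ldots,C_p^*Y\,].
$$
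Let ${\cal N}_\omega$ be the space of all $Y\in\C^{m\times d}$ which satisfy, for every variable,
\begin{equation}
{\bf B}U={\bf C}\quad(\mbox{type }H_{p,p}),\qquad\quad {\bf B}P=0,\ \ {\bf C}P={\bf C}\quad(\mbox{type }R_p).
\label{Nw}
\end{equation}
For these two types we have, respectively,
\begin{equation}
\tr[\,Y^*L(X)Y\,]=\tr[\,X({\bf B}{\bf B}^*-{\bf C}{\bf C}^*)\,],\qquad
\tr[\,Y^*L(X)Y\,]=2\re\tr(X{\bf C}{\bf B}^*).
\label{tr}
\end{equation}
Both vanish under (\ref{Nw}). Hence, for all values of the variables,
\begin{equation}
\tr(Y^*\phi\,Y)=\tr(Y^*AY),\qquad Y\in{\cal N}_\omega.
\label{inv}
\end{equation}
A {\em filter with $k$ rows} is a finite sum
$$
g_\omega(Y)=\sum_wG_w\,Y\,w(\omega).
$$
Here $w$ runs over formal words, possibly empty, in the blocks of the matrices $U$, $U^*$ and $P$. The coefficients $G_w\in\C^{k\times m}$ depend neither on $\omega$ nor on $d$.

\begin{theorem}\label{T21}
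Let $\phi$ be balanced and let $k\geqslant0$ be an integer. The following statements are equivalent.
\begin{enumerate}
\item[{\rm(a)}] $\nu(\phi)\leqslant k$ for some values of the variables.
\item[{\rm(b)}] There is a filter with $k$ rows such that, at every frequency $\omega$,
\begin{equation}
\tr(Y^*AY)+\|g_\omega(Y)\|_F^2>0\quad\mbox{for all nonzero }Y\in{\cal N}_\omega.
\label{pos}
\end{equation}
\end{enumerate}
If the given matrices and the $G_w$ in {\rm(b)} are real, the variables in {\rm(a)} can be taken real.
\end{theorem}

\pf If (a) holds, then $\phi+W^*W\succ0$ for some $W\in\C^{k\times m}$. By (\ref{inv}), the constant filter $g_\omega(Y)=WY$ satisfies (b). We prove the converse in three steps.

\smallskip
{\em Step 1: constant filters.} Let $g_\omega(Y)=WY$, and suppose that $\phi+W^*W$ is never positive definite. Separate the affine space of its values from the open cone of positive definite matrices. This gives a nonzero matrix $YY^*$, with $Y\in\C^{m\times m}$, such that
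$$
\tr[\,Y^*(A+W^*W)Y\,]\leqslant0,\qquad \tr[\,Y^*L_j(X_j)Y\,]=0\quad\mbox{for all $j$ and $X_j$}.
$$
By (\ref{tr}), ${\bf B}{\bf B}^*={\bf C}{\bf C}^*$ for each Hermitian variable, so that ${\bf B}U={\bf C}$ for some unitary $U$. For each rectangular variable ${\bf C}{\bf B}^*=0$, so that $P={\bf C}^\dag{\bf C}$ satisfies (\ref{Nw}). Thus $Y\in{\cal N}_\omega$ for some $\omega$, contrary to (\ref{pos}). Hence $\phi+W^*W\succ0$ at some point, and (a) follows.

\smallskip
{\em Step 2: every filter is constant on an extension of $\phi$.} Choose one variable and row vectors $f_1,\ldots,f_p\in\C^{1\times m}$. We define a function $\widetilde\phi$ of order $m+p$ and of the same type as $\phi$. Its constant term is $A\oplus0$. The coefficients of the other variables receive $p$ zero rows. The chosen variable receives one more row and one more column, and its coefficients are defined by
$$
\widetilde B_a^*\mat{x\\y}=\mat{B_a^*x\\ \beta_a},\qquad
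\widetilde C_a^*\mat{x\\y}=\mat{C_a^*x\\ \gamma_a},\qquad x\in\C^m,\ y\in\C^p,
$$
where one of the following three rules is used for all $a$:
\begin{equation}
(\beta_a,\gamma_a)=(f_ax,\ y_a),\qquad(\beta_a,\gamma_a)=(y_a,\ f_ax),\qquad(\beta_a,\gamma_a)=(f_ax-y_a,\ y_a).
\label{rules}
\end{equation}
The first two rules apply to a Hermitian variable and the third to a rectangular one.

The functions $\phi$ and $\widetilde\phi$ have the same frequencies. By (\ref{Nw}), a matrix $\widetilde Y$ lies in $\widetilde{\cal N}_\omega$ if and only if its first $m$ rows form a matrix $Y\in{\cal N}_\omega$ and its last rows $Y'_1,\ldots,Y'_p$ satisfy
$$
[\,Y'_1,\ldots,Y'_p\,]=[\,f_1Y,\ldots,f_pY\,]\,T,
$$
where $T=U$, $U^*$ or $P$ for the three rules respectively. If only $f_a$ is nonzero, then $Y'_b=f_aYT_{ab}$. So one extension can append to $Y$ the product of any of its rows with any letter.

Repeating the construction finitely many times, we reach a function $\widetilde\phi$ with two properties. First, $\widetilde Y\mapsto Y$ is a linear bijection from $\widetilde{\cal N}_\omega$ onto ${\cal N}_\omega$ for every $\omega$. Second, for each word $w$ of the filter, each row of $Yw(\omega)$ is a row of $\widetilde Y$, in a position independent of $\omega$. Therefore $g_\omega(Y)=W\widetilde Y$ for a constant matrix $W$ with $k$ rows. The constant term of $\widetilde\phi$ is $A\oplus0$, so (\ref{pos}) and Step 1 give $\nu(\widetilde\phi)\leqslant k$ at some point.

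\smallskip
{\em Step 3: an extension can be removed.} It suffices to treat a single extension. Suppose that $\nu(\widetilde\phi)\leqslant k$ at a point where the enlarged variable equals
$$
\widetilde X=\mat{X_0&b\\e&c},\qquad c\in\C.
$$
By Lemma \ref{L1}(b), a small real change of $c$ allows us to assume $c\neq0$. Put $X=X_0-bc^{-1}e$, and keep the other variables unchanged.

If the variable is Hermitian, its contribution to the quadratic form of $\widetilde\phi$ at $(x,y)$ is
$$
x^*L(X)x+c\sum_{a=1}^p\left(|\,\beta_a+c^{-1}eB_a^*x\,|^2-|\,\gamma_a+c^{-1}eC_a^*x\,|^2\right).
$$
In this case impose the equations $\beta_a+c^{-1}eB_a^*x=\gamma_a+c^{-1}eC_a^*x$. If the variable is rectangular, impose $\gamma_a=-c^{-1}eC_a^*x$, which gives
$$
\widetilde X\mat{C_a^*x\\ \gamma_a}=\mat{XC_a^*x\\0}.
$$
In both cases the contribution becomes $x^*L(X)x$. By (\ref{rules}), the imposed equations define $y$ as a linear function of $x$. On the graph of this function the quadratic form of $\widetilde\phi$ equals $x^*\phi\,x$. Hence $\nu(\phi)\leqslant\nu(\widetilde\phi)\leqslant k$, which proves (a).

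\smallskip
For real data, the extensions in Step 2 are real. The point found in Step 1 can be replaced by its average with its complex conjugate, and Step 3 keeps it real. \eop

Step 1 is the separation argument of Rantzer \cite{Ra}, which also underlies the Positivstellensatz of \cite{HMP}. Step 3 is in the spirit of the theorem that dynamic state feedback does no better than static state feedback \cite{KPR}. The point of Theorem \ref{T21} is that the filter may have any degree while $k$ stays exact. A filter can therefore be obtained by approximating a continuous function, and the next lemma supplies such functions.

\begin{lemma}\label{L22}
Let $A\in\CH m$, and let $G:[t_0,t_1]\to\C^{m\times n}$ be continuous with $\nu(A\,|\,\Nul(G(t)^*))\leqslant k$ for all $t$. For every sufficiently large $\rho$, the sets
$$
\Omega_t=\{\,W\in\C^{k\times m}\ |\ A+\rho\,G(t)G(t)^*+W^*W\succ0\,\}
$$
are all nonempty, and any $W_0\in\Omega_{t_0}$ and $W_1\in\Omega_{t_1}$ are the end values of a continuous function $W(t)\in\Omega_t$. If $A$, $G(t)$, $W_0$ and $W_1$ are real, then $W(t)$ can be taken real, possibly after changing the sign of the last row of $W_1$.
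\end{lemma}

\pf The sets $\{\,t\ |\ \Omega_t\neq\emptyset\,\}$ are open and increase with $\rho$. They cover the interval by Lemma \ref{L1}(b) and (d). Compactness gives the first assertion.

We next show that each $\Omega_t$ is path connected. Write $S=A+\rho\,G(t)G(t)^*$. Two given points of $\Omega_t$ remain in the smaller set defined by $S-\varepsilon I$ when $\varepsilon>0$ is small. So we may assume that $S$ is nonsingular and, after a congruence, that $S=I_{m-q}\oplus(-I_q)$ with $q\leqslant k$. Partition $W=[\,W',W''\,]$ accordingly. Taking a Schur complement shows that
$$
S+W^*W\succ0\iff (W'')^*\bigl(I_k+W'(W')^*\bigr)^{-1}W''\succ I_q.
$$
This inequality persists while $W'$ is scaled down to $0$. Then $W''=VH$ with $V^*V=I_q$ and $H\succ I_q$, and $H$ can be moved to $2I_q$ along a segment. Finally, the complex $k\times q$ matrices $V$ with $V^*V=I_q$ form a path connected set.

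By compactness, the interval can be cut into consecutive closed pieces $J_1,\ldots,J_N$, $N\geqslant2$, with constant matrices $V_j\in\bigcap_{t\in J_j}\Omega_t$ such that $V_1=W_0$ and $V_N=W_1$. Join $V_j$ to $V_{j+1}$ by a path in $\Omega_\tau$, where $\tau$ is the common end of $J_j$ and $J_{j+1}$. This compact path lies in $\Omega_t$ for all $t$ near $\tau$. Running through it on a short interval around $\tau$, for each $j$, gives $W(t)$.

In the real case, the matrices $V$ form either one path component or two components that are exchanged by changing the sign of the last row. This sign change preserves every $\Omega_t$. Apply it to $V_2,\ldots,V_N$ in turn where necessary. \eop

We shall also use the following observation. Suppose that $p=1$ for every variable. A simultaneous unitary similarity of $\omega$ by $V$ replaces $Y$ and $g_\omega(Y)$ by $YV$ and $g_\omega(Y)V$. A direct sum of frequencies splits the columns of both matrices. Hence (\ref{pos}) is invariant under unitary similarity, and it holds at a direct sum if and only if it holds at each summand.

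\section{Maximal inertias of $A+BXB^*-CXC^*$}

\begin{theorem}\label{T31}
Let $A\in\CH m$ and $B,C\in\C^{m\times n}$. Then
\begin{equation}
\max_{X\in\CH n}i_\pm(A+BXB^*-CXC^*)=\min_{|z|=1}\ i_\pm\mat{A&B-zC\\(B-zC)^*&0}.
\label{KYP}
\end{equation}
If $A$, $B$ and $C$ are real, the maxima are attained at real symmetric matrices. The formula has these consequences.
\begin{enumerate}
\item[{\rm(a)}] $\displaystyle\max_{X\in\CH n}i_\pm(A+BXC^*+CXB^*)=\min_{\theta\in{\mathbb R}}i_\pm[M(A;\,B\cos\theta+\ii C\sin\theta)]$.
\item[{\rm(b)}] If $m=n$, then $\displaystyle\max_{X\in\CH m}i_\pm(A+BX+XB^*)=\min_{t\in{\mathbb R}}i_\pm[M(A;\,B-\ii tI_m)]$.
\item[{\rm(c)}] Let $A_z$ be the orthogonal compression of $A$ to $\Nul((B-zC)^*)$. Let $\lambda_j$ denote the $j$th smallest eigenvalue, with $\lambda_j=+\infty$ for matrices of order less than $j$. Then
$$
\sup_{X\in\CH n}\lambda_j(A+BXB^*-CXC^*)=\min_{|z|=1}\lambda_j(A_z),\qquad j=1,\ldots,m.
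$$
\end{enumerate}
\end{theorem}

\pf The formula for $i_-$ follows from that for $i_+$ on replacing $A$ and $X$ by $-A$ and $-X$. A frequency is now a single unitary matrix $U$. For $U=z$ of order one, ${\cal N}_z=\Nul((B-zC)^*)$. Put
$$
k=\max_{|z|=1}\nu(A\,|\,{\cal N}_z).
$$
By Lemma \ref{L1}(c), we must prove that $\min\nu(\phi)=k$. Equation (\ref{inv}) and Lemma \ref{L1}(a) give $\nu(\phi)\geqslant k$ for all $X$.

Apply Lemma \ref{L22} to $G(t)=B-e^{\ii t}C$ on $[0,2\pi]$, with equal end values. We obtain $\rho$ and a continuous $k\times m$ function $W(z)$ on the unit circle such that
\begin{equation}
A+\rho\,(B-zC)(B-zC)^*+W(z)^*W(z)\succ0,\qquad |z|=1.
\label{circ}
\end{equation}
This inequality is stable under uniformly small changes of $W$. Replacing $W$ by one of its Fej\'er means, we may assume that $W(z)=\sum_jG_jz^j$ is a Laurent polynomial. The filter $g_U(Y)=\sum_jG_jYU^j$ then satisfies (\ref{pos}) at every frequency of order one. Since unitary matrices are unitarily diagonalizable, it does so at every frequency. Theorem \ref{T21} gives an $X$ with $\nu(\phi)\leqslant k$, which proves (\ref{KYP}).

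For real data, apply Lemma \ref{L22} on $[0,\pi]$ with real end values and put $W(\bar z)=\overline{W(z)}$. Then (\ref{circ}) holds on the whole circle and the $G_j$ are real, so $X$ can be taken real.

Part (a) follows from (\ref{polar}) and (\ref{KYP}), because for $z=-e^{-2\ii\theta}$
$$
(B+C)-z(B-C)=2e^{-\ii\theta}(B\cos\theta+\ii C\sin\theta).
$$
Part (b) is (a) with $C=I_m$. The angles with $\cos\theta=0$ give the largest possible value $m$ and can be omitted. For (c), note that $\lambda_j(S)>\sigma$ if and only if $\nu(S-\sigma I)\leqslant j-1$. Applying (\ref{KYP}) to $A-\sigma I$, we see that the supremum exceeds a real number $\sigma$ if and only if every $\lambda_j(A_z)$ does. \eop

The strict KYP lemma is the statement that one side of (\ref{KYP}) equals $m$ if and only if the other does. In its language, Theorem \ref{T31} says that if the frequency-domain inequality fails in at most $k$ directions at each frequency, then a single matrix $X$ makes the LMI fail in at most $k$ directions. These directions may vary with the frequency, and no controllability is needed.

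\section{Maximal inertias of $A+\He(B_1X_1C_1^*)+\He(B_2X_2C_2^*)$}

\begin{theorem}\label{T41}
Let $A\in\CH m$, $B_j\in\C^{m\times n_j}$ and $C_j\in\C^{m\times n'_j}$ for $j=1,2$, and put
$$
\phi=A+\He(B_1X_1C_1^*)+\He(B_2X_2C_2^*),\qquad
G(\theta)=\mat{B_1&0&B_2\cos\theta&-C_2\sin\theta\\0&C_1&B_2\sin\theta&C_2\cos\theta}.
$$
Then
\begin{align}
\max_{X_1,X_2}i_\pm(\phi)=\min\Bigl\{\,&i_\pm[M(A;B_1,B_2)],\ \ i_\pm[M(A;B_1,C_2)],\ \ i_\pm[M(A;C_1,B_2)],\nonumber\\
&i_\pm[M(A;C_1,C_2)],\ \ \Bigl\lfloor\tfrac12\min_{0<\theta<\pi/2}i_\pm[M(A\oplus A;G(\theta))]\Bigr\rfloor\,\Bigr\}.
\label{two}
\end{align}
If the given matrices are real, the maxima are attained at real $X_1$ and $X_2$. In particular, $\phi\succ0$ has a solution if and only if $A$ is positive definite on the four spaces $\Nul([\,T_1,T_2\,]^*)$, $T_j\in\{B_j,C_j\}$, and $A\oplus A$ is positive definite on $\Nul(G(\theta)^*)$ for $0<\theta<\pi/2$.
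\end{theorem}

\pf As before, it suffices to treat $i_+$. By Lemma \ref{L1}(c), the right-hand side of (\ref{two}) is at least $m-k$ if and only if
\begin{align}
\nu(A\,|\,\Nul([\,T_1,T_2\,]^*))&\leqslant k &&\mbox{for }T_1\in\{B_1,C_1\},\ T_2\in\{B_2,C_2\},\label{c1}\\
\nu(A\oplus A\,|\,\Nul(G(\theta)^*))&\leqslant2k &&\mbox{for }0<\theta<\pi/2.\label{c2}
\end{align}
A frequency is a pair $(P_1,P_2)$ of orthogonal projectors. The four pairs of order one give the four spaces in (\ref{c1}). Write $c=\cos\theta$ and $s=\sin\theta$. For the pair $(\Pi_0,\Pi_\theta)$ and $Y=[\,x,y\,]$, the equations (\ref{Nw}) read
$$
B_1^*x=0,\qquad C_1^*y=0,\qquad B_2^*(cx+sy)=0,\qquad C_2^*(-sx+cy)=0.
$$
These are the equations of $\Nul(G(\theta)^*)$. Since $\nu(\phi\oplus\phi)=2\nu(\phi)$, it follows from (\ref{inv}) that $\nu(\phi)\leqslant k$ implies (\ref{c1}) and (\ref{c2}).

Conversely, assume (\ref{c1}) and (\ref{c2}), and put $S(\theta)=(A\oplus A)+\rho\,G(\theta)G(\theta)^*$. At $\theta=0$ and $\theta=\pi/2$, this matrix is a direct sum of two matrices $A+\rho[\,T_1,T_2\,][\,T_1,T_2\,]^*$, each of which has $\nu\leqslant k$ for large $\rho$. Hence Lemma \ref{L22} applies on $[0,\pi/2]$, with $2k$ rows and with block diagonal end values. It gives a continuous function
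$$
W(\theta)=\mat{W_{11}&W_{12}\\W_{21}&W_{22}},\qquad W_{ab}(\theta)\in\C^{k\times m},\qquad S(\theta)+W(\theta)^*W(\theta)\succ0,
$$
in which $W_{12}$ and $W_{21}$ vanish at both ends.

By the Weierstrass theorem we may assume that $W_{11}$ and $W_{22}$ are polynomials in $s^2$, and that $W_{12}$ and $W_{21}$ are $cs$ times polynomials in $s^2$. For the last two blocks, first approximate by functions that vanish near the ends, then divide by $cs$ and approximate the quotient.

Let $e_1,e_2$ be the standard basis of $\C^2$. At $(P_1,P_2)=(\Pi_0,\Pi_\theta)$ we have
\begin{gather*}
P_1=e_1e_1^*,\qquad I-P_1=e_2e_2^*,\qquad (P_1-P_2)^2=s^2I_2,\\
P_1P_2(I-P_1)=cs\,e_1e_2^*,\qquad (I-P_1)P_2P_1=cs\,e_2e_1^*.
\end{gather*}
So there is one filter with $k$ rows whose value at each pair $(\Pi_0,\Pi_\theta)$, $0\leqslant\theta\leqslant\pi/2$, is
$$
\sum_{a,b=1}^2W_{ab}(\theta)\,Y\,e_be_a^*=[\,W_{11}x+W_{12}y,\ \ W_{21}x+W_{22}y\,].
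$$
Since $S+W^*W\succ0$, this filter satisfies (\ref{pos}) at all these pairs. The four pairs of order one are direct summands of $(\Pi_0,\Pi_0)$ and $(\Pi_0,\Pi_{\pi/2})$. By Lemma \ref{L3}, (\ref{pos}) holds at every frequency, and Theorem \ref{T21} gives $\nu(\phi)\leqslant k$ at some point.

For real data, use the real parts of Lemma \ref{L22} and Theorem \ref{T21}. Changing the sign of a row leaves the end value block diagonal. \eop

The integer part in (\ref{two}) is essential. Take
$$
A=-I_{2n},\quad B_1=\mat{I_n\\0},\quad C_1=\mat{0\\I_n},\quad B_2=\mat{I_n\\I_n},\quad C_2=\mat{I_n\\-I_n}.
$$
All null spaces in (\ref{c1}) and (\ref{c2}) are zero, except that $\Nul(G(\pi/4)^*)$ has dimension $n$. Thus $\max i_+(\phi)=\lfloor3n/2\rfloor$, which is $1$ for $n=1$ and $3$ for $n=2$. The formulas in \cite{LT,T2010,T1,T2} are built from ranks and inertias of block matrices by sums, differences, maxima and minima. On these data every such expression is proportional to $n$. Hence no formula of that form can solve Problem \ref{P3}.

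Theorem \ref{T41} also solves the maximization problem of \cite{T1} when the objective and the LMI both have the general form $A+\He(BXC^*)$.

\begin{corollary}\label{C42}
Let $\phi_j(X)=A_j+\He(B_jXC_j^*)$ with $A_j\in\CH{m_j}$, $j=1,2$, where $X\in\C^{n\times n'}$. Assume that $\phi_2(X)\succ0$ has a solution, and put
$$
M_t=M\!\left(A_1\oplus A_2;\ \mat{B_1&-tC_1\\tB_2&C_2}\right).
$$
Then
$$
\max_{\phi_2(X)\succcurlyeq0}i_+[\phi_1(X)]=\min\Bigl\{\,i_+[M(A_1;B_1)],\ \ i_+[M(A_1;C_1)],\ \ \min_{t>0}i_+(M_t)-m_2\,\Bigr\}.
$$
In particular, two consistent LMIs $\phi_1(X)\succ0$ and $\phi_2(X)\succ0$ have a common solution if and only if $i_+(M_t)=m_1+m_2$ for all $t>0$.
\end{corollary}

\pf The strict solutions of $\phi_2\succcurlyeq0$ are dense among its solutions, so we may impose $\phi_2\succ0$. By Lemma \ref{L1}(e), some $X$ satisfies $\phi_2\succ0$ and $\nu(\phi_1)\leqslant k$ if and only if the function
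$$
(A_1\oplus A_2\oplus(-I_k))+\He\!\left(\mat{0\\I_{m_2+k}}X_1\mat{I_{m_1}\\0}^*\right)
+\He\!\left(\mat{B_1\\B_2\\0}X\mat{C_1\\C_2\\0}^*\right)
$$
attains $\nu\leqslant k$. For this function, (\ref{c1}) says that $A_1$ has $\nu\leqslant k$ on $\Nul(B_1^*)$ and on $\Nul(C_1^*)$, and that $A_2$ is positive definite on $\Nul(B_2^*)$ and on $\Nul(C_2^*)$. The latter holds by assumption. With $t=\tan\theta$, condition (\ref{c2}) becomes $k+m_1+m_2-i_+(M_t)\leqslant2k$. The result follows from Lemma \ref{L1}(c). \eop

\section{Maximal inertias of tame matrix-valued functions subject to LMIs}

We now remove the definite variables from (\ref{phi}). Regard an unconstrained one as constrained with $D=0$ and $Q=0$. To each definite variable $X_j$ attach the matrix $\widehat X_j$ of (\ref{Xhat}) and the matrix
$$
K_j=[\,B_1,\ldots,B_p\,]\quad\mbox{if }q=0,\qquad\quad K_j=[\,C_1F_D,\ldots,C_qF_D\,]\quad\mbox{if }p=0.
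$$
Let $K$ be the row block matrix of all the $K_j$. Let $\widehat A=A+\sum L_j(\widehat X_j)$, where the sum is over the definite variables. Let $S$ be the sum of the terms $L_j(X_j)$ of the indefinite variables.

\begin{lemma}\label{L51}
For fixed values of the indefinite variables, the minimum of $\nu(\phi)$ over the definite variables is $\nu(\widehat A+S\,|\,\Nul(K^*))$.
\end{lemma}

\pf Let $x\in\Nul(K^*)$ and let $X_j$ be feasible. If $q=0$, then $x^*L_j(X_j)x=0=x^*L_j(\widehat X_j)x$. If $p=0$, then $F_DC_a^*x=0$ for all $a$, and Lemma \ref{L2} gives
$$
x^*L_j(X_j)x=x^*L_j(\widehat X_j)x-\sum_a\|U^*C_a^*x\|^2.
$$
Thus $x^*\phi\,x\leqslant x^*(\widehat A+S)x$ on $\Nul(K^*)$, which gives the lower bound. The choices $X_j=\widehat X_j+\rho I$ for $q=0$ and $X_j=\widehat X_j-\rho F_D$ for $p=0$ are feasible by Lemma \ref{L2}. They give $\phi=\widehat A+S+\rho KK^*$, and Lemma \ref{L1}(d) completes the proof. \eop

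\begin{theorem}\label{T52}
Let $\phi$ be of tame type, and let $\widehat A$, $K$ and $S$ be as above.
\begin{enumerate}
\item[{\rm(a)}] If $S=BXB^*-CXC^*$, then
$$
\max i_+(\phi)=\min_{|z|=1}i_+[M(\widehat A;\,B-zC,\,K)].
$$
\item[{\rm(b)}] If $S=\He(B_1X_1C_1^*)+\He(B_2X_2C_2^*)$, where absent terms have zero coefficients, then
$$
\max i_+(\phi)=\min\Bigl\{\min_{T_j\in\{B_j,C_j\}}i_+[M(\widehat A;T_1,T_2,K)],\ \
\Bigl\lfloor\tfrac12\min_{0<\theta<\pi/2}i_+[M(\widehat A\oplus\widehat A;\,G(\theta),\,K\oplus K)]\Bigr\rfloor\Bigr\}.
$$
\item[{\rm(c)}] The same formulas applied to $-\phi$, with its own $\widehat A$ and $K$, give $\max i_-(\phi)$. If the given matrices have entries in ${\mathbb Q}(\ii)$, both maxima can be computed in polynomial time.
\item[{\rm(d)}] For each choice of sign, $\min i_\mp(\phi+\sigma I_m)=m-\max i_\pm(\phi+\sigma I_m)$ for all but at most $m$ real numbers $\sigma$.
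\end{enumerate}
\end{theorem}

\pf Let the columns of $V$ be a basis of $\Nul(K^*)$. By Lemma \ref{L51}, $\min\nu(\phi)=\min\nu[V^*(\widehat A+S)V]$. For every $G$ we have
$$
\nu(V^*\widehat AV\,|\,\Nul(G^*V))=\nu(\widehat A\,|\,\Nul([\,G,K\,]^*)),
$$
and likewise for $V\oplus V$ and $K\oplus K$. So (a) and (b) follow from Theorems \ref{T31} and \ref{T41}, applied to the compressed function, and Lemma \ref{L1}(c).

Passing to $-\phi$ interchanges $p$ and $q$ for each Hermitian variable, and so preserves tameness. The matrices $\widehat A$ and $K$ are obtained by rational linear algebra. In (a), treat $z=-1$ separately and substitute $z=(1+\ii t)/(1-\ii t)$. In (b), substitute $t=\tan\theta$. After the columns of the border are rescaled, it remains to minimize $i_+$ of a Hermitian pencil $M_0+tM_1$ over $t\in{\mathbb R}$ or over $t>0$.

The coefficients of the characteristic polynomial of this pencil lie in ${\mathbb Q}[t]$ and can be computed in polynomial time. Their signs determine $i_+$ by Descartes' rule, which is exact for polynomials with only real roots. All sign vectors taken by a list of polynomials in ${\mathbb Q}[t]$ can be listed in polynomial time \cite[Chapter 10]{BPR}. Including $t$ itself in the list proves (c).

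For (d), put $f(\sigma)=\max i_+(\phi+\sigma I)$. Every Hermitian $H$ satisfies $\nu(H+\varepsilon I)\leqslant i_-(H)\leqslant\nu(H)$ for $\varepsilon>0$. Hence
$$
m-f(\sigma+\varepsilon)\leqslant\min i_-(\phi+\sigma I)\leqslant m-f(\sigma).
$$
The function $f$ is nondecreasing with values in $\{0,\ldots,m\}$, so it has at most $m$ jumps. The other sign follows by passing to $-\phi$. \eop

For $A_1-B_1XB_1^*$ subject to $B_2XB_2^*\succcurlyeq A_2$, part (b) reduces to $i_+[M(A_1-B_1\widehat XB_1^*;\,B_1F_{B_2})]$. This is the expression evaluated in the proof of \cite[Theorem 3.3]{T1}.

\section{NP-hardness of the inertia optimization problems for all other types}

\begin{theorem}\label{T61}
Fix a type that is not tame. For functions $\phi$ of this type, of variable order $m$ and with given matrices over ${\mathbb Q}(\ii)$, each of the statements
$$
\max i_+(\phi)\geqslant m-1,\qquad \max i_-(\phi)\geqslant m-1,\qquad \min i_-(\phi)\leqslant1,\qquad \min i_+(\phi)\leqslant1
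$$
is NP-hard to decide.
\end{theorem}

The reduction is from 3-SAT \cite{GJ}. Take a formula with at least two clauses, each consisting of three literals on distinct variables. Number the occurrences of literals $1,\ldots,\ell$, and put $n=2\ell$. Partition $x\in\C^n$ into blocks $x_j=(a_j,b_j)^T$. Define $\Lambda=I_2\oplus2I_2\oplus\cdots\oplus\ell I_2$, and define an integer symmetric matrix $N$ by
\begin{equation}
x^*Nx=28\,\|x\|^2-12\sum_{\kappa}\Bigl|\sum_{j\in\kappa}b_j\Bigr|^2+288\sum_{\{j,j'\}}2\re(\bar a_ja_{j'}).
\label{N}
\end{equation}
Here $\kappa$ runs over the clauses, and $\{j,j'\}$ runs over the unordered pairs of occurrences of complementary literals. Each clause gives an eigenvector of $N$ with eigenvalue $-8$, so this eigenvalue has multiplicity at least two.

\begin{lemma}\label{L62}
\begin{enumerate}
\item[{\rm(a)}] If the formula is satisfiable, some $Y\in\CH n$ satisfies $Y+N\succ0$ and $\nu(I-\Lambda Y-Y\Lambda)\leqslant1$.
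\item[{\rm(b)}] If it is unsatisfiable, no $Y\in\CH n$ satisfies both $Y+N\succcurlyeq-I$ and $\nu(4I-\Lambda Y-Y\Lambda)\leqslant1$.
\end{enumerate}
\end{lemma}

\pf The inverse of $Y\mapsto\Lambda Y+Y\Lambda$ is the order preserving map $H\mapsto\int_0^\infty e^{-t\Lambda}He^{-t\Lambda}\,dt$. For $g\in\C^n$ with blocks $g_j\in\C^2$, let $Y_g$ be the image of $gg^*$ under this inverse. Then
$$
x^*Y_gx=\int_0^\infty\Bigl|\sum_{j=1}^{\ell}e^{-jt}g_j^*x_j\Bigr|^2dt.
$$
So $Y_g\succcurlyeq0$ and $\Nul(Y_g)=\{\,x\ |\ g_j^*x_j=0\mbox{ for all }j\,\}$.

(a) Fix a satisfying assignment. Take $g_j=(0,1)^T$ if the $j$th literal is true and $g_j=(1,0)^T$ if it is false. On $\Nul(Y_g)$ the last sum in (\ref{N}) vanishes, and each clause has at most two nonzero $b_j$. Therefore $x^*Nx\geqslant4\|x\|^2$ on this space. By Lemma \ref{L1}(d), $Y=\rho Y_g$ satisfies $Y+N\succ0$ for large $\rho$. Also $I-\Lambda Y-Y\Lambda=I-\rho gg^*$ has $\nu\leqslant1$.

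(b) Suppose that such a $Y$ exists. By Lemma \ref{L1}(b), $\Lambda Y+Y\Lambda\prec4I+gg^*$ for some $g$. Hence $Y\preccurlyeq2\Lambda^{-1}+Y_g\preccurlyeq2I+Y_g$, and
\begin{equation}
x^*Nx\geqslant-3\|x\|^2,\qquad x\in\Nul(Y_g).
\label{minus3}
\end{equation}
Choose unit vectors $\eta_j=(\alpha_j,\beta_j)^T$ orthogonal to $g_j$, and mark the occurrence $j$ if $|\alpha_j|^2\geqslant1/9$.

Suppose that two complementary occurrences $j,j'$ are marked. Let $x$ have only two nonzero blocks, unimodular multiples of $\eta_j/\sqrt2$ and $\eta_{j'}/\sqrt2$, with phases chosen so that $2\re(\bar a_ja_{j'})=-|\alpha_j\alpha_{j'}|$. Then $x^*Nx\leqslant28-288/9=-4$.

Otherwise, some assignment makes all marked literals true. Since the formula is unsatisfiable, some clause has no marked occurrence. Let $x$ be supported on this clause, with blocks that are unimodular multiples of $\eta_j/\sqrt3$ and have $b_j>0$. Since $|\beta_j|^2>8/9$ for these three occurrences, $x^*Nx<28-12\cdot\frac83=-4$.

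In both cases $x$ is a unit vector in $\Nul(Y_g)$, contrary to (\ref{minus3}). \eop

\noindent{\bf Proof of Theorem \ref{T61}.} The types that are not tame are permuted by $\phi\mapsto-\phi$, so it suffices to treat $\max i_+$ and $\min i_-$. We construct in polynomial time a function $\phi$ with the following properties.
\begin{enumerate}
\item[(S)] If the formula is satisfiable, $\nu(\phi)\leqslant1$ at some feasible point.
\item[(U)] If it is unsatisfiable, $\nu(\phi+\frac13I)\geqslant2$ at every feasible point.
\end{enumerate}
This is enough, since $\nu(\phi+\frac13I)\leqslant i_-(\phi)\leqslant\nu(\phi)=m-i_+(\phi)$.

Setting coefficients equal to zero lowers $p$ or $q$, or deletes a variable. The substitution $X\mapsto-X$ turns $H_{1,2}$ into $H_{2,1}$. A variable $Z$ of type $H_{1,1}$ can act as one of type $R_1$: use (\ref{polar}) and
$$
\He\bigl([\,B,0\,]\,Z\,[\,0,C\,]^*\bigr)=\He(BZ_{12}C^*),
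$$
where $Z_{12}$ is the off-diagonal block of $Z$. Comparison with (\ref{tame}) now shows that only five types have to be considered:
$$
(H^c_{1,1}),\qquad(H_{2,1}),\qquad(R_1,R_1,R_1),\qquad(R_1,H_{1,1}),\qquad(R_2).
$$

{\em Type $(H^c_{1,1})$.} Take $\phi(Y)=I-\Lambda Y-Y\Lambda$ subject to $Y\succcurlyeq-N$. It has this type by (\ref{polar}), and (S) and (U) follow from Lemma \ref{L62}.

\smallskip
{\em Type $(H_{2,1})$.} Take $\phi(Y)=(I-\Lambda Y-Y\Lambda)\oplus(Y+N)$. Lemma \ref{L62}(a) gives (S). Suppose that the formula is unsatisfiable and that $\nu(\phi+I)\leqslant1$. By Lemma \ref{L62}(b), $Y+N+I$ is not positive definite. The other block of $\phi+I$ must then be positive definite, so $\Lambda Y+Y\Lambda\prec2I$ and $Y\preccurlyeq I$. But then $\nu(Y+N+I)\geqslant\nu(N+2I)\geqslant2$. This contradiction proves (U).

\smallskip
{\em A construction common to the last three types.} Write $X\in\C^{n\times n}$ as $Y+\ii S$ with $Y$ and $S$ Hermitian, and put
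\begin{align*}
\psi_1&=I_n-\He(\Lambda X),&\psi_2&=(N+Y)\oplus(-2),\\
\psi_3&=(I_n+2\ell S)\oplus(-2),&\psi_4&=(I_n-2\ell S)\oplus(-2),
\end{align*}
where $(-2)$ is a block of order one. Since $Y=\He(X/2)$ and $2S=\He(-\ii X)$, each $\psi_j$ has the form $A_j+\He(B_jXC_j^*)$. Let $A=A_1\oplus\cdots\oplus A_4$, and let $B$ and $C$ be the column block matrices of the $B_j$ and the $C_j$. The function
$$
\psi(X)=A+\He(BXC^*)
$$
has order $h=4n+3$ and diagonal blocks $\psi_1,\ldots,\psi_4$. Let ${\cal D}\subseteq\CH h$ be the space of matrices whose four diagonal blocks vanish. We claim the following.
\begin{enumerate}
\item[(S$'$)] If the formula is satisfiable, $\nu[\psi(X)+\Delta]\leqslant1$ for some Hermitian $X$ and some $\Delta\in{\cal D}$.
\item[(U$'$)] If it is unsatisfiable, $\nu[\psi(X)+\Delta+I]\geqslant2$ for all $X\in\C^{n\times n}$ and all $\Delta\in{\cal D}$.
\end{enumerate}
Claim (S$'$) follows from Lemmas \ref{L62}(a) and \ref{L1}(e). If (U$'$) fails, then $\nu(\psi_j+I)\leqslant1$ for all $j$. For $j=2,3,4$ the block of order one is already negative, so $N+Y+I\succ0$ and $S$ has spectral norm less than $1/\ell$. In
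$$
\He(\Lambda X)=\Lambda Y+Y\Lambda+\ii(\Lambda S-S\Lambda)
$$
the last term therefore has norm less than $2$. Hence $\psi_1+I\preccurlyeq4I-\Lambda Y-Y\Lambda$, contrary to Lemma \ref{L62}(b).

\smallskip
{\em Type $(R_1,R_1,R_1)$.} Let $P_1$ be the coordinate projector onto blocks $1$ and $2$, and $P_2$ the one onto blocks $1$ and $3$. Then
$$
\Delta=\He[P_1X_1(I-P_1)]+\He[P_2X_2(I-P_2)]
$$
runs exactly over ${\cal D}$. Take $\phi=\psi(X)+\Delta$.

\smallskip
{\em Type $(R_1,H_{1,1})$.} Let $J=I\oplus2I\oplus3I\oplus4I$, partitioned like $\psi$. As $T$ runs over $\CH h$, the matrix $\He(-\ii JT)=-\ii(JT-TJ)$ runs exactly over ${\cal D}$. Take $\phi=\psi(X)+\He(-\ii JT)$.

\smallskip
{\em Type $(R_2)$.} For $x,y\in\C^h$ put
$$
\Gamma=\mat{C^*+\ii B^*\\I_h},\quad \xi=\Gamma x,\quad v=\ii\Gamma Jx,\quad u=\mat{B^*x\\y},\quad w=\xi-\ii u=\mat{C^*x\\x-\ii y}.
$$
For $Z\in\C^{(n+h)\times(n+h)}$, let $\phi(Z)\in\CH{2h}$ be the matrix of the quadratic form
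\begin{equation}
x^*Ax+\tfrac13\|y\|^2+\re\bigl[(u+\ii v)^*Z\xi+\xi^*Z(u-\ii v)\bigr].
\label{R2}
\end{equation}
This function has type $(R_2)$. Write $Z=Z_1+\ii Z_2$ with $Z_1$ and $Z_2$ Hermitian. The last term of (\ref{R2}) equals $2\re(u^*Z_1\xi)+2\re(v^*Z_2\xi)$. Since $u^*Z_1u$ is real, $\xi$ may be replaced by $w$ in the first summand. So (\ref{R2}) equals
$$
x^*(A+\Delta)x+\tfrac13\|y\|^2+2\re(u^*Z_1w),\qquad \Delta=\He(-\ii J\Gamma^*Z_2\Gamma).
$$
As $\Gamma$ has full column rank, $\Delta$ runs exactly over ${\cal D}$ when $Z_2$ varies. For Hermitian $X$, the choice $Z_1=X\oplus0$ gives $\phi=(\psi(X)+\Delta)\oplus\frac13I_h$. Thus (S$'$) implies (S).

For (U), let $Z$ be arbitrary and put $\widetilde X=Z_1+(0\oplus\frac{2\ii}3I_h)$. Then
$$
2\re[u^*(\widetilde X-Z_1)w]=\tfrac43\|y\|^2+\tfrac43\re(\ii y^*x)\geqslant\tfrac23\|y\|^2-\tfrac23\|x\|^2.
$$
Hence the quadratic form of $\phi+\frac13I$ is at most
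\begin{equation}
x^*(A+\Delta+I)x+2\re(u^*\widetilde Xw).
\label{upper}
\end{equation}
The lower right block $\widetilde X_{22}$ is a Hermitian matrix plus $\frac{2\ii}3I_h$, so it is nonsingular. The equation $x-\ii y=-\widetilde X_{22}^{-1}\widetilde X_{21}C^*x$ defines $y$ as a linear function of $x$. On the graph of this function,
$$
\widetilde Xw=\mat{XC^*x\\0},\qquad\mbox{where }X=\widetilde X_{11}-\widetilde X_{12}\widetilde X_{22}^{-1}\widetilde X_{21},
$$
and (\ref{upper}) equals $x^*[\psi(X)+\Delta+I]x$. Therefore $\nu(\phi+\frac13I)\geqslant\nu[\psi(X)+\Delta+I]$, and (U$'$) implies (U). \eop

Theorems \ref{T52} and \ref{T61} together solve Problem \ref{P1}. They also describe the effect of the LMI studied in \cite{T1}. On a definite variable it never affects tractability. On an indefinite Hermitian variable it always makes the problem NP-hard, already for $I-\Lambda Y-Y\Lambda$ with $\Lambda$ diagonal.

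Two questions for the tame types are not settled here. One is to find the minimal inertias at the exceptional shifts in Theorem \ref{T52}(d), and the other is to find the minimal ranks. Upper bounds on $i_\pm$ and on the rank are closed conditions, whereas the proofs in Sections 2--4 depend on the openness of $\nu\leqslant k$.

\begin{thebibliography}{99}\small
\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.
\bibitem{GA} P. Gahinet, P. Apkarian, A linear matrix inequality approach to $H_\infty$ control, Int. J. Robust Nonlinear Control 4 (1994) 421--448.
\bibitem{GJ} M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, 1979.
\bibitem{Ha} P.R. Halmos, Two subspaces, Trans. Amer. Math. Soc. 144 (1969) 381--389.
\bibitem{HMP} J.W. Helton, S. McCullough, M. Putinar, A non-commutative Positivstellensatz on isometries, J. Reine Angew. Math. 568 (2004) 71--80.
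\bibitem{IH} T. Iwasaki, S. Hara, Generalized KYP lemma: unified frequency domain inequalities with design applications, IEEE Trans. Automat. Control 50 (2005) 41--59.
\bibitem{IS} T. Iwasaki, R.E. Skelton, All controllers for the general $H_\infty$ control problem: LMI existence conditions and state space formulas, Automatica 30 (1994) 1307--1317.
\bibitem{JR} C.R. Johnson, L. Rodman, Inertia possibilities for completions of partial Hermitian matrices, Linear Multilinear Algebra 16 (1984) 179--195.
\bibitem{Ka} M. Karow, A max-min-principle for pairs of Hermitian matrices, workshop abstract, TU Berlin.
\bibitem{KPR} P.P. Khargonekar, I.R. Petersen, M.A. Rotea, $H_\infty$-optimal control with state-feedback, IEEE Trans. Automat. Control 33 (1988) 786--788.
\bibitem{La} M. Laurent, On the sparsity order of a graph and its deficiency in chordality, Combinatorica 21 (2001) 543--570.
\bibitem{LS} C.-K. Li, N.-S. Sze, Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations, Proc. Amer. Math. Soc. 136 (2008) 3013--3023.
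\bibitem{LT} Y. Liu, Y. Tian, Max-min problems on the ranks and inertias of the matrix expressions $A-BXC\pm(BXC)^*$ with applications, J. Optim. Theory Appl. 148 (2011) 593--622.
\bibitem{PD} A. Packard, J. Doyle, The complex structured singular value, Automatica 29 (1993) 71--109.
\bibitem{RR} A.C.M. Ran, L. Rodman, Factorization of matrix polynomials with symmetries, SIAM J. Matrix Anal. Appl. 15 (1994) 845--864.
\bibitem{Ra} A. Rantzer, On the Kalman--Yakubovich--Popov lemma, Systems Control Lett. 28 (1996) 7--10.
\bibitem{RFP} B. Recht, M. Fazel, P.A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, SIAM Rev. 52 (2010) 471--501.
\bibitem{T2010} Y. Tian, Equalities and inequalities for inertias of Hermitian matrices with applications, Linear Algebra Appl. 433 (2010) 263--296.
\bibitem{T1} Y. Tian, Analytical solutions to some optimization problems on ranks and inertias of matrix-valued functions subject to linear matrix inequalities, arXiv:1301.0986, 2013.
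\bibitem{T2} Y. Tian, Formulas for calculating the extremal ranks and inertias of a matrix-valued function subject to matrix equation restrictions, arXiv:1301.2850, 2013.
\bibitem{T3} Y. Tian, How to solve three fundamental linear matrix inequalities in the L\"owner partial ordering, arXiv:1301.6752, 2013.
\bibitem{WPF} M.M. Wolf, D. Perez-Garcia, C. Fernandez, Measurements incompatible in quantum theory cannot be measured jointly in any other no-signaling theory, Phys. Rev. Lett. 103 (2009) 230402.
\end{thebibliography}

\end{document}
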